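\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[title]{appendix}

\newcommand{\vep}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\vth}{\vartheta}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Prime Team Sizes and the Local Stability of\\ Drive-Based Rendezvous at High Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the rendezvous controller of Thompson and Reverdy, $N$ agents shuttle between their own sites and the centroid of the team. We ask whether a synchronized team recovers from a small disturbance. For sites on a regular $N$-gon, with a sufficiently large value gain and a sufficiently large ratio of motivation gain to value gain, we construct a stable synchronous cycle and prove that it is asymptotically stable if and only if $N$ is prime. It is exponentially stable only for $N=3$. For any sites whose directions from their centroid are spread evenly enough, the same dichotomy holds with a geometric condition in place of primality: no proper subteam may have the same centroid as the whole team.
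\end{abstract}

\section{Introduction}

Suppose that several robots each look after one weather station, and gather from time to time to pool their data. They have no clock and no schedule. A robot turns back toward the others when it has been away for too long, and leaves again when its station has been neglected for too long. If all of them start in step, they may stay in step forever. Now let one robot be held up briefly. Does the team get back in step? In this paper we show that, for an existing controller of this kind, the answer can depend on whether the number of robots is prime.

The controller is that of Thompson and Reverdy \cite{TR}. It extends the Motivation Dynamics of Reverdy and Koditschek \cite{RK}, who studied the limit cycle of a single agent by Hopf bifurcation and singular perturbation. In \cite{TR} the sites form a regular $N$-gon, and a deadlock equilibrium is shown to be unstable when the motivation gain $\sigma$ is large relative to the value gain $\lambda$. Synchronous and asynchronous rendezvous are then observed numerically for $N=3$. We know of no earlier stability theorem for the synchronous motion.

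The usual tool for such a question is the master stability function \cite{PC}, which splits the linearization into small blocks. We use this idea, but it cannot decide the matter. The agents interact only through a point of $\R^d$, and consequently a synchronous cycle has at least $N-d$ Floquet multipliers equal to one. In the plane, linearization therefore cannot establish stability for any $N\ge4$.

Two other lines of work are close to ours. Oscillator networks can have continua of states on which the coupling cancels. These were found by Alexander, Auchmuty and Fiedler \cite{AA,AF}, see also \cite{AS}, and their linear stability is studied in \cite{SD,E}. Our obstruction for composite $N$ is an instance of this phenomenon, and it is the easy half of the result. Separately, O'Keeffe \cite{OK} found a distinction between prime and composite $N$ for pulse-coupled oscillators with exactly linear charging. There it arises because surviving clusters must have equal sizes. Here it arises from vanishing sums of roots of unity, and it holds in a smooth system on an open set of gains.

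Our main contribution is to show that cancellation of the coupling is the \emph{only} local obstruction to synchrony in the regime $\sigma\gg\lambda\gg1$, for sites with sufficiently evenly spread directions. In Theorem \ref{thm:criterion} we reduce nonlinear stability to two linear conditions and the sign of one quadratic form in the moments of the agents' phases. In Theorem \ref{thm:main} we verify these conditions for every team size and derive convergence rates. Theorem \ref{thm:polygon} specializes to polygons. The results are local, and the required size of the gains depends on the team. We close with a discussion, and the singular limit is computed in two appendices.

\section{Preliminaries}

Agent $k\in\{1,\dots,N\}$, where $N\ge3$, has a site $x_k^*\in\R^d$, a position $x_k\in\R^d$, a motivation $m_k\in(-1,1)$ and a value state $v_k\in\R_+^2$. Put
\[
c=\frac1N\sum_kx_k,\qquad p_k=\frac{1+m_k}{2},\qquad \alpha(v)=\frac{v_1-v_2}{v_1+v_2},\qquad \kappa=\frac N{N-1}.
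\]
The system of \cite{TR} with common gains $\sigma,\lambda>0$ is
\begin{equation}\label{eq:full}
\begin{aligned}
\dot x_k&=-x_k+p_kx_k^*+(1-p_k)c,\\
\dot m_k&=\sigma(1-m_k^2)\bigl(m_k+3\alpha(v_k)\bigr),\\
\dot v_k&=\lambda\Bigl(\tfrac12\bigl(|x_k-x_k^*|^2,\ \kappa|x_k-c|^2\bigr)-v_k\Bigr).
\end{aligned}
\end{equation}
We have rewritten the rendezvous task function of \cite[Section 2.1]{TR} using
\[
\frac{N-1}{2N}\Bigl|x_k-\frac1{N-1}\sum_{j\ne k}x_j\Bigr|^2=\frac\kappa2|x_k-c|^2.
\]
The fact that $\kappa>1$ will determine a crucial sign.

We choose the origin so that $\sum_kx_k^*=0$, and assume throughout that no site is at the origin. Write $x_k^*=l_ke_k$ with $l_k>0$ and $|e_k|=1$, and let
\[
\Sigma=\frac1N\sum_ke_ke_k^T .
\]
This matrix has trace one. For a regular polygon in the plane, $\Sigma=\frac12I$.

\subsection{Reduction to a Common Oscillator}

Since $\alpha$ is invariant under scaling, all agents are copies of one oscillator, even when the sites have no symmetry. Fix a unit vector $\mathbf e$ and orthogonal matrices $O_k$ with $O_k\mathbf e=e_k$. Substitute $x_k=l_kO_k\mathbf y$, $m_k=\tanh(\sigma w)$ and $v_k=\frac12l_k^2v$. Then agent $k$ obeys
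\begin{equation}\label{eq:agent}
\begin{gathered}
\dot{\mathbf y}=-\mathbf y+p\,\mathbf e+(1-p)\iota,\qquad \dot w=2p-1+3\alpha(v),\\
\dot v=\lambda\bigl((|\mathbf y-\mathbf e|^2,\kappa|\mathbf y-\iota|^2)-v\bigr),
\end{gathered}
\end{equation}
where $p=\frac12(1+\tanh\sigma w)$ and the input is $\iota=O_k^Tc/l_k$. With zero input, the part of $\mathbf y$ orthogonal to $\mathbf e$ decays like $e^{-t}$. On the invariant set $\mathbf y=y\mathbf e$ we obtain the \emph{radial system}
\begin{equation}\label{eq:radial}
\dot y=p-y,\qquad \dot w=2p-1+3\alpha(v),\qquad \dot v=\lambda(\vphi(y)-v),
\end{equation}
where $\vphi(y)=((1-y)^2,\kappa y^2)$.

\section{The Synchronous Case}

Let $\gamma=(y,w,v)$ be a nonconstant periodic solution of \eqref{eq:radial} with least period $T$. If every agent follows $\gamma$, then $x_k=y(t)x_k^*$ and $c=0$. This gives a periodic orbit $\Gamma$ of \eqref{eq:full}, which we call a \emph{synchronous cycle}. Stability of $\Gamma$ will always mean orbital stability.

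\begin{definition}
A \emph{balanced subteam} is a nonempty proper subset $I\subset\{1,\dots,N\}$ with $\sum_{k\in I}x_k^*=0$. A \emph{split cycle} is a motion in which agent $k$ follows $\gamma(t+\theta_k)$, and the sites in each class of agents with equal $\theta_k$ sum to zero. We count $\Gamma$ as a split cycle.
\end{definition}

There are two limits on the stability of $\Gamma$ which hold for all gains.

\begin{lemma}\label{lem:obstruction}
Every split cycle solves \eqref{eq:full}. If there is a balanced subteam, then $\Gamma$ is not asymptotically stable. In all cases $\Gamma$ has at least $N-d$ Floquet multipliers equal to one.
\end{lemma}

\begin{proof}
On a split cycle $c=\frac1N\sum_ky(t+\theta_k)x_k^*=0$, so every input vanishes. Shifting the phase of a balanced subteam thus gives periodic orbits other than $\Gamma$ arbitrarily close to it. Finally, if $\sum_k\theta_kx_k^*=0$, the variations $\theta_k\dot\gamma$ do not move the centroid, and so form a periodic solution of the variational equation.
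\end{proof}

\subsection{A Stability Criterion}

Suppose that $\gamma$ is exponentially stable for \eqref{eq:radial}, and hence for \eqref{eq:agent} with zero input. It then has a smooth asymptotic phase \cite{G}. The gradient of the phase along $\gamma$ is the periodic solution $\mathbf Z=(Z_y,Z_w,Z_v)$ of the adjoint variational equation of \eqref{eq:radial} with $\mathbf Z\cdot\dot\gamma=1$. The response of the phase to a radial input is
\begin{equation}\label{eq:Z}
Z=\mathbf Z\cdot\mathbf b,\qquad \mathbf b=(1-p,\,0,\,0,\,-2\kappa\lambda y).
\end{equation}

Put $G=\partial p/\partial w=2\sigma p(1-p)$. For $s\in[0,1)$ we define the \emph{mode equation}, with coefficients evaluated on $\gamma$, scalar unknowns $\eta,c,\omega$, an unknown $\nu\in\R^2$, and a scalar forcing $F$:
\begin{equation}\label{eq:mode}
\begin{aligned}
\dot\eta&=-\eta+G\omega+(1-p)(c+F),&
\dot\omega&=2G\omega+3\nabla\alpha(v)\cdot\nu,\\
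\dot c&=-c+sG\omega+(1-p)(c+F),\quad&
\dot\nu&=\lambda\bigl(\vphi'(y)\eta-(0,2\kappa y)(c+F)-\nu\bigr).
\end{aligned}
\end{equation}
When the unforced equation is exponentially stable, let $c_j^s$ be the $c$-component of the unique $T$-periodic solution with $F=y^{(j)}$. We then define
\begin{equation}\label{eq:Q}
Q_s(z_2,\dots,z_{N-1})=\sum_{i,j=2}^{N-1}i\,z_iz_j\int_0^TZ^{(i-1)}\bigl(y^{(j)}+c_j^s\bigr)\,dt .
\end{equation}

This form will be evaluated on the moments of a vector of phase offsets $\vth\in\R^N$,
\[
S_j=\frac1{N\,j!}\sum_k\vth_k^{\,j}x_k^*\in\R^d,\qquad S=(S_1,\dots,S_{N-1}).
\]
Note that $S_0=0$. The next lemma gives a Taylor expansion whose remainder is small relative to $|S|$, however small $|S|$ may be relative to $|\vth|$.

\begin{lemma}\label{lem:moments}
We have $S=0$ if and only if the sites in each class of agents with equal $\vth_k$ sum to zero. Moreover, for a smooth function $f$ and $|\vth|\le1$,
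\[
\frac1N\sum_kf(\vth_k)x_k^*=\sum_{j=1}^{N-1}f^{(j)}(0)S_j+O(|\vth||S|),
\]
uniformly for $f$ in bounded subsets of $C^N[-1,1]$.
\end{lemma}

\begin{proof}
The equation $S=0$ says that $\sum_kf(\vth_k)x_k^*=0$ for every polynomial $f$ of degree less than $N$. Such polynomials take arbitrary values at the distinct $\vth_k$, which proves the first claim. For the second, replace $f$ by its Hermite interpolant at $\vth_1,\dots,\vth_N$. This does not change the left side. By Newton's divided difference formula, the coefficients of the interpolant are $f^{(j)}(0)/j!+O(|\vth|)$.
\end{proof}

With this lemma we can turn the variance of the phases into a Lyapunov function.

\begin{theorem}\label{thm:criterion}
Suppose that $\gamma$ is exponentially stable for \eqref{eq:radial}. Suppose also that for each eigenvalue $s$ of $\Sigma$ we have $0<s<1$, the unforced equation \eqref{eq:mode} is exponentially stable, and $Q_s$ is negative definite. Then:
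\begin{enumerate}
\item[(a)] $\Gamma$ is Lyapunov stable, and every solution starting near $\Gamma$ approaches the set of split cycles.
\item[(b)] $\Gamma$ is asymptotically stable if and only if there is no balanced subteam. In that case the distance from nearby solutions to $\Gamma$ is $O(t^{-1/(2N-4)})$.
\item[(c)] $\Gamma$ is exponentially stable if and only if $N=d+1$. If $N\ge d+2$, there is an open set of initial states, with $\Gamma$ in its closure, from each of which the distance to $\Gamma$ stays above a positive multiple of $(1+t)^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Sigma$ is invertible and the sites sum to zero, $N\ge d+1$. Near $\gamma$, give \eqref{eq:agent} smooth coordinates $(\theta,r)$, where $\theta$ is the asymptotic phase and $r\in\R^{d+2}$ vanishes on $\gamma$. The letter $C$ denotes positive constants.

\emph{Step 1: the linearization.} Linearize \eqref{eq:full} about $\Gamma$, letting the agents perceive the centroid $c+F$, where $F(t)\in\R^d$. Let $\xi_k=(\eta_k,\omega_k,\nu_k)$ be $l_k$ times the radial variation of agent $k$, and let $\zeta_k\perp e_k$ be its transverse displacement. With $J(t)$ the Jacobian of \eqref{eq:radial} along $\gamma$,
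\[
\dot\xi_k=J\xi_k+\mathbf b\,e_k\cdot(c+F),\qquad
\dot\zeta_k=-\zeta_k+(1-p)(I-e_ke_k^T)(c+F),
\]
where $c=\frac1N\sum_k(\eta_ke_k+\zeta_k)$. If $\Sigma\mathbf u=s\mathbf u$ and $F$ is parallel to $\mathbf u$, the substitution
\[
\xi_k=(e_k\cdot\mathbf u)(\eta,\omega,\nu),\qquad \zeta_k=\zeta\,(I-e_ke_k^T)\mathbf u
\]
gives the centroid $(s\eta+(1-s)\zeta)\mathbf u$ and reduces the system to \eqref{eq:mode}.

An orthonormal eigenbasis of $\Sigma$ thus gives an invariant subspace, of dimension $5d$ because $0<s<1$. It contains all the coupling terms. The quotient consists of $N-d$ copies of $\dot\xi=J\xi$ and some copies of $\dot\zeta=-\zeta$. Hence exactly $N-d$ multipliers equal one, and all others lie inside the unit circle.

The unit multipliers belong to the phase variations in Lemma \ref{lem:obstruction}, which do not affect $c$. We factor these out by keeping only the variables $U=(S_1,r_1,\dots,r_N)$, where $S_1$ is the first moment of the phase variations. The result is a periodic system
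\[
\dot U=\mathcal L(t)U+\mathcal B(t)F,\qquad c=\mathcal C(t)U,
\]
which is exponentially stable. For a constant $\mathbf u\in\R^d$, write $\mathcal U_j(t)\mathbf u$ for its periodic solution with $F=y^{(j)}\mathbf u$. If $\Sigma\mathbf u=s\mathbf u$, then $\mathcal C\,\mathcal U_j\mathbf u=c_j^s\mathbf u$.

\emph{Step 2: the nonlinear equations.} Near $\Gamma$, lift the phases to nearby real numbers and set
\[
\bar\theta=\frac{\sum_kl_k^2\theta_k}{\sum_kl_k^2},\qquad \vth_k=\theta_k-\bar\theta,\qquad
\vep=|\vth|+|r|,\qquad \delta=|S|+|r|.
\]
Then $\vep$ is comparable to the distance to $\Gamma$, and $\delta\le C\vep$. Write $S'=(S_2,\dots,S_{N-1})$. Periodic coefficients are evaluated at $\bar\theta$ unless indicated otherwise. Lemma \ref{lem:moments} with $f(\cdot)=y(\bar\theta+\cdot)$ gives
\[
c=\mathcal CU+\sum_{j=2}^{N-1}y^{(j)}S_j+O(\vep\delta).
\]
In particular $c=O(\delta)$. The asymptotic phase advances at exactly unit speed when the input vanishes, so
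\begin{equation}\label{eq:phase}
\dot\theta_k=1+Z(\theta_k)\,e_k\cdot c/l_k+O(\delta^2).
\end{equation}
It follows that
\begin{equation}\label{eq:Sdot}
\dot{\bar\theta}=1+O(\delta),\qquad \dot S_1=Z\Sigma c+O(\vep\delta),\qquad \dot S'=O(\vep\delta).
\end{equation}
Similarly, $\dot r_k$ equals its linear part in $(r_k,c)$ up to $O(\delta^2)$, and replacing $\theta_k$ by $\bar\theta$ in the coefficients costs $O(\vep\delta)$. Therefore $\dot U=\mathcal LU+\mathcal B\sum_{j\ge2}y^{(j)}S_j+O(\vep\delta)$. The variable $E=U-\sum_{j\ge2}\mathcal U_jS_j$ then satisfies
\begin{equation}\label{eq:E}
\dot E=\mathcal LE+O(\vep\delta),\qquad
c=\mathcal CE+\sum_{j=2}^{N-1}\bigl(y^{(j)}I+\mathcal C\,\mathcal U_j\bigr)S_j+O(\vep\delta),
\end{equation}
and $\delta$ is comparable to $|E|+|S'|$.

\emph{Step 3: the Lyapunov function.} Let
\[
V=\frac1{2N}\sum_kl_k^2\vth_k^2-\frac12S_1\cdot\Sigma^{-1}S_1
=\min_{\mathbf u\in\R^d}\frac1{2N}\sum_k(l_k\vth_k-e_k\cdot\mathbf u)^2\ \ge0 .
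\]
By \eqref{eq:phase} and $\sum_kl_k^2\vth_k=0$, the first term has derivative
\[
c\cdot\frac1N\sum_k\vth_kZ(\bar\theta+\vth_k)x_k^*+O(\vep\delta^2)
=c\cdot\sum_{i=1}^{N-1}iZ^{(i-1)}S_i+O(\vep\delta^2),
\]
where we used Lemma \ref{lem:moments} again. By \eqref{eq:Sdot}, the second term of $V$ cancels the summand $i=1$. Substituting \eqref{eq:E}, we obtain
\[
\dot V=\mathcal Q_{\bar\theta}(S')+O(|E||S'|)+O(\vep\delta^2),
\]
where $\mathcal Q_t$ is a periodic quadratic form. In an eigenbasis of $\Sigma$, its mean $\bar{\mathcal Q}$ is the direct sum of the forms $Q_s/T$, so it is negative definite.

Choose a periodic quadratic form $\mathcal R_t$ with $\partial_t\mathcal R_t=\mathcal Q_t-\bar{\mathcal Q}$. Let $\mathcal P(t)$ be the periodic positive definite solution of $\dot{\mathcal P}+\mathcal L^T\mathcal P+\mathcal P\mathcal L=-I$. For a constant $M>0$ put
\[
W_\pm=V-\mathcal R_{\bar\theta}(S')\pm M\,E^T\mathcal PE .
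\]
Then $\dot W_\pm=\bar{\mathcal Q}(S')\mp M|E|^2+O(|E||S'|)+O(\vep\delta^2)$, and only the last constant depends on $M$. Also $S'=O(\vep^2)$, and $V+|U|^2$ is comparable to $\vep^2$. Taking first $M$ large and then $\vep$ small, we get
\begin{equation}\label{eq:W}
\vep^2/C\le W_+\le C\vep^2,\qquad \dot W_+\le-\delta^2/C,\qquad \dot W_-\ge|E|^2-C|S'|^2 .
\end{equation}

\emph{Step 4: conclusions.} By \eqref{eq:W}, $\Gamma$ is stable and $\int_0^\infty\delta^2dt<\infty$. Since $\delta$ is Lipschitz in time, $\delta\to0$. By Lemma \ref{lem:moments} the states with $\delta=0$ lie on split cycles, and (a) follows by compactness.

If there is no balanced subteam, $S$ has no zero on the unit sphere of the hyperplane $\sum_kl_k^2\vth_k=0$. Each $S_j$ is homogeneous of degree $j$, so $\delta\ge\vep^{N-1}/C$ and $\dot W_+\le-W_+^{N-1}/C$. Together with Lemma \ref{lem:obstruction}, this proves (b).

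If $N=d+1$, then $S_1$ is injective on that hyperplane, so $\dot W_+\le-W_+/C$. If $N\ge d+2$, there are arbitrarily small $\vth\ne0$ in the hyperplane with $S_1=0$. At such states, with $r=0$, we have $W_-=V+O(\vep^4)>0$. In general $|S'|\le CW_+\le C(|W_-|+|E|^2)$, so \eqref{eq:W} gives $\dot W_-\ge-CW_-^2$ near $\Gamma$. Solutions starting in the open set $\{W_->0\}$ therefore satisfy
\[
C\vep^2\ge W_+\ge W_-\ge\bigl(W_-(0)^{-1}+Ct\bigr)^{-1}.
\]
This proves (c).
\end{proof}

\subsection{The Case $\sigma\gg\lambda\gg1$}

For large gains an agent changes its mind in two short intervals per period, and these intervals dominate $Q_s$. Their contributions have opposite signs. Leaving the meeting reduces the spread of the phases, while turning back toward it increases the spread. The appendices show that the first effect is the larger one, because $\kappa>1$. This yields our main result.

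\begin{theorem}\label{thm:main}
Suppose that all eigenvalues of $\Sigma$ lie in $(0,0.55]$. There is a constant $C_*$, depending on the sites, such that for
\[
\lambda\ge C_*,\qquad \sigma\ge C_*\lambda,
\]
the system \eqref{eq:full} has a synchronous cycle $\Gamma$ with $0<\min y<0.15$ and $0.82<\max y<1$ which satisfies the hypotheses and conclusions of Theorem \ref{thm:criterion}. In particular, $\Gamma$ is Lyapunov stable, and it is asymptotically stable if and only if there is no balanced subteam.
\end{theorem}

\begin{proof}
It suffices to show that the assertion eventually holds along any sequence with $\lambda\to\infty$ and $\sigma/\lambda\to\infty$. Lemmas \ref{lem:relay} and \ref{lem:cycle} give the cycle and its range. Lemmas \ref{lem:monodromy} and \ref{lem:jury} give the exponential stability of $\gamma$ and of \eqref{eq:mode}. By Lemmas \ref{lem:adjoint} and \ref{lem:Qlimit}, a diagonal rescaling of $Q_s$ converges to
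\[
-A_0q_{b_0}+A_1q_{b_1},\qquad\text{where } A_0>A_1>0\text{ and } b_0>b_1>1 .
\]
By Lemma \ref{lem:positive}, the quadratic forms $q_b$ are positive definite and increase with $b$. The limit is therefore negative definite, and so eventually is $Q_s$.
\end{proof}

\subsection{Regular Polygons}

We return to the sites considered in \cite{TR}.

\begin{theorem}\label{thm:polygon}
Let the sites form a regular $N$-gon in the plane, and let $\lambda$, $\sigma$ and $\Gamma$ be as in Theorem \ref{thm:main}. Then $\Gamma$ is asymptotically stable if and only if $N$ is prime, and exponentially stable if and only if $N=3$. In addition:
\begin{enumerate}
\item[(i)] For $N=4$, there is an open set of initial states, with $\Gamma$ in its closure, from which the distance to $\Gamma$ stays bounded away from zero.
\item[(ii)] For $N=5$, the distance from nearby solutions to $\Gamma$ is $O(t^{-1/2})$, and this rate is attained on an open set.
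\item[(iii)] For every $N$, with the gains and $\gamma$ held fixed, almost every sufficiently small displacement of the sites makes the synchronous cycle asymptotically stable.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} applies because $\Sigma=\frac12I$. Identify the sites with the powers of $\zeta=e^{2\pi\mathrm i/N}$. If $N$ is composite and $q$ is a prime factor, the $q$-th roots of unity form a balanced subteam. If $N$ is prime, the minimal polynomial of $\zeta$ over $\mathbb Q$ is $1+z+\dots+z^{N-1}$. No other nonzero polynomial of degree less than $N$ with coefficients in $\{0,1\}$ vanishes at $\zeta$, so there is no balanced subteam. The first assertions now follow from Theorem \ref{thm:criterion}.

For $N=4$, the moment $S_j$ is a multiple of $(\vth_1^j-\vth_3^j)x_1^*+(\vth_2^j-\vth_4^j)x_2^*$. Thus $|S'|\le C\vep|S_1|\le C\vep(|E|+|S'|)$, and \eqref{eq:W} gives $\dot W_-\ge0$ near $\Gamma$. The set $\{W_->0\}$ proves (i).

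For $N=5$, the conditions $\sum_k\vth_k=0$ and $S_1=0$ force $\vth_k=\operatorname{Re}(z\zeta^{2k})$ for some $z\in\mathbb C$. Then $\sum_k\zeta^k\vth_k^2=\frac54z^2$, so $S_1=S_2=0$ implies $\vth=0$. Hence $\delta\ge\vep^2/C$ and $\dot W_+\le-W_+^2/C$. With Theorem \ref{thm:criterion}(c), this proves (ii).

Finally, \eqref{eq:radial} does not involve the sites, and the hypotheses of Theorem \ref{thm:criterion} are open in $s$. The configurations with a balanced subteam form a finite union of proper linear subspaces. This proves (iii).
\end{proof}

\section{Discussion}

We have determined when the drive-based controller restores synchrony after a small disturbance, for $\sigma\gg\lambda\gg1$ and evenly spread site directions. Among polygonal teams, the three-agent team simulated in \cite{TR} is the only one that can recover exponentially. In our regime, larger prime teams recover at an algebraic rate, and composite teams can keep a timing error forever. A designer can remove the latter defect by moving the sites slightly off the polygon. This resembles the observation of Nishikawa and Motter \cite{NM} that a synchronous state may need an asymmetric system in order to be stable.

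Several questions remain. First, our results are local and $C_*$ is not explicit. They do not address the values $\sigma=4$, $\lambda=1$ used in \cite{TR}, or the asynchronous attractor seen there. Second, we do not know the sharp rate for primes $N\ge7$. The worst-case exponent lies between $1/(2N-4)$ and $1/2$. Third, for composite $N>4$ we have not shown that the initial states which fail to resynchronize have positive measure. Deciding this calls for a stability analysis of the other split cycles.

\begin{appendices}

\section{The Cycle in the High-Gain Limit}

In both appendices we fix $N\ge3$ and a sequence of gains with $\lambda\to\infty$ and $\sigma/\lambda\to\infty$. Limits are taken along this sequence, and constants are uniform along it. Put $\beta=\sqrt\kappa\in(1,1.225)$ and $a(y)=\alpha(\vphi(y))$. The formal limit of \eqref{eq:radial} is the relay system
\begin{equation}\label{eq:relay}
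\dot y=\mathbf 1_{\{w>0\}}-y,\qquad \dot w=\sgn w+3a(y).
\end{equation}

\begin{lemma}\label{lem:relay}
System \eqref{eq:relay} has a cycle which crosses $w=0$ upward at $y_0$ and downward at $y_1$, where
\[
y_0=\frac{u_0}{\beta+u_0}<0.15,\qquad y_1=\frac1{1+\beta u_1}>0.82,\qquad 0.12\le u_0<u_1\le0.17 .
\]
\end{lemma}

\begin{proof}
With $R=\beta y/(1-y)$ we have $a=(1-R^2)/(1+R^2)$, which decreases in $y$. Thus $w$ is concave in time while positive and convex while negative. Define
\[
H_h(u,u')=\int_u^{1/u'}\frac{2-R^2}{1+R^2}\,\frac{dR}{h+R}.
\]
Integrate $\dot w$ using the variable $R$ on the first arc and $1/R$ on the second. The conditions for a cycle become
\[
H_\beta(u_0,u_1)=0,\qquad H_{1/\beta}(u_1,u_0)=0 .
\]
On $[0.12,0.17]^2$, the function $H_h$ decreases in $u$ and increases in $u'$. Moreover $(h+\sqrt2)H_h$ strictly decreases in $h$, since $\partial_h\frac{h+\sqrt2}{h+R}$ has the sign of $R-\sqrt2$. Partial fractions give
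\[
H_h(u,u)=\frac{3h}{1+h^2}\Bigl(\frac\pi2-2\arctan u\Bigr)+\frac{2-h^2}{1+h^2}\log\frac{1+hu}{h+u}+\log u .
\]
In particular,
\begin{align*}
H_{5/4}(0.17,0.17)&>1.805-0.028-1.773>0,\\
H_{4/5}(0.12,0.12)&<1.950+0.146-2.120<0 .
\end{align*}
By monotonicity, $H_h(u,0.12)<0<H_h(u,0.17)$ for all $h\in[\frac45,\frac54]$ and $u\in[0.12,0.17]$. The Poincar\'e--Miranda theorem now gives a solution in the square. If $u_0\ge u_1$, then $H_\beta(u_1,u_0)\ge H_\beta(u_0,u_1)=0$. But $H_{1/\beta}(u_1,u_0)=0$ and $\beta>1/\beta$ force $H_\beta(u_1,u_0)<0$. Hence $u_0<u_1$.
\end{proof}

We fix such a cycle and introduce the constants
\[
b_i=3\,\frac{1-u_i^2}{1+u_i^2},\qquad K_i=\frac{b_0+b_1}{b_i-1},\qquad n=(K_0-1)u_0u_1,\qquad L=K_0\beta u_1,
\]
\[
\rho=\frac{1-y_1}{1-y_0}=\frac{u_1(\beta+u_0)}{1+\beta u_1},\qquad
\ell=\frac3{b_0+b_1}\int_{y_0}^{y_1}|a'(y)|\,\frac{y-y_0}{1-y_0}\,dy .
\]
Thus $3a(y_0)=b_0$ and $3a(y_1)=-b_1$. Lemma \ref{lem:relay} gives $2.83<b_1<b_0<2.92$, so $K_0<K_1$ and $2.99<K_0<3.1$. It also gives
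\begin{equation}\label{eq:bounds}
\begin{gathered}
3\le K_1\le3.15,\qquad 0.028\le n\le0.061,\qquad 0<L\le0.65,\\
0.12\le\rho\le0.2,\qquad 0.36\le\ell\le1-\rho .
\end{gathered}
\end{equation}
Only the lower bound on $\ell$ needs comment. The number $\ell$ is the mean of the nonnegative function $1-\frac{\beta+u_0}{\beta+R}$ over $a\in[-b_1/3,b_0/3]$. Changing the sign of $a$ inverts $R$, and $\frac1{\beta+R}+\frac1{\beta+1/R}\le\frac2{\beta+1}$ for $\beta\ge1$. Restricting to $|a|\le b_1/3$ gives $\ell\ge\frac{2b_1}{b_0+b_1}\cdot\frac{1-u_0}{1+\beta}>0.36$.

\begin{lemma}\label{lem:cycle}
Eventually \eqref{eq:radial} has a periodic solution $\gamma$ whose period and $(y,w)$-components converge to those of the relay cycle. In each period $w$ has one upward zero $t_0$ and one downward zero $t_1$, and $|\dot w|\ge1$ within a fixed distance of these times. Moreover $\dot v=O(1)$, and
\begin{equation}\label{eq:G}
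G(t)\le C\sigma\exp\bigl(-\sigma\dist(t,\{t_0,t_1\}+T\mathbb Z)/C\bigr).
\end{equation}
In particular $\int_0^TG\,dt\le C$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the return map of \eqref{eq:relay} near $y_0$. Differentiating the condition $\int\dot w\,dt=0$ on each arc gives
\[
\Pi'(y_0)=\frac{(b_0+1)(1-y_1)}{(b_1-1)(1-y_0)}\cdot\frac{(b_1+1)y_0}{(b_0-1)y_1}=(K_1-1)n\in(0,0.14).
\]
Consider solutions of \eqref{eq:radial} starting in $\{w=0,\ |y-y_0|\le\vep_0,\ |v-\vphi(y)|\le\vep_0\}$, for a small fixed $\vep_0$. This set is homeomorphic to a closed ball. Since $|\dot y|\le1$, these solutions satisfy $|v-\vphi(y)|\le\vep_0e^{-\lambda t}+C/\lambda$. Hence $\dot w>1$ when $y$ is near $y_0$, and $\dot w<-1$ when $y$ is near $y_1$.

The functions $(y,w)$ are uniformly Lipschitz. Any limit solves \eqref{eq:relay} where $w\neq0$ and crosses $w=0$ transversally, so it is a relay trajectory. The return map is therefore eventually defined and continuous, and converges uniformly to $(y,v)\mapsto(\Pi(y),\vphi(\Pi(y)))$. Brouwer's theorem gives fixed points, and their $y$-coordinates tend to $y_0$ because $\Pi$ is a contraction.

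On the periodic orbit, $\dot v$ is the convolution of $\vphi'(y)\dot y$ with the probability density $\lambda e^{-\lambda t}\mathbf 1_{\{t>0\}}$, so it is bounded. Finally, $G\le2\sigma e^{-2\sigma|w|}$ gives \eqref{eq:G}.
\end{proof}

\subsection{Computation of the Floquet Multipliers}

The next proof derives the usual saltation rule \cite{dB} directly for our two-parameter limit.

\begin{lemma}\label{lem:monodromy}
The monodromy matrix of the unforced equation \eqref{eq:mode}, based at the middle of the arc $w<0$, converges. The eigenvalues of the limit are $0$, $0$ and the roots of
\begin{align*}
\chi(\mu)={}&(\mu-1+K_1s)\bigl[(\mu+n)(\mu-\rho)+(1-\rho)sL\mu\bigr]\\
&-(1-s)K_1\bigl[n(\mu-1)(\mu-\rho)-sL\mu(\mu-\rho)+\ell sL\mu(\mu-1)\bigr].
\end{align*}
The monodromy matrix of $\gamma$ in \eqref{eq:radial} also converges, and its limit has eigenvalues $1,(K_1-1)n,0,0$. For both equations, forward transition matrices over times at most $T$ are uniformly bounded.
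\end{lemma}

\begin{proof}
For $t\ge t'$ we have $|\nu(t)|\le|\nu(t')|+C\max_{[t',t]}|(\eta,c)|$. Since $\int G\le C$, Gronwall's inequality bounds the transition matrices.

For bounded initial data, $\eta$ and $c$ then have uniformly bounded variation. Put $q=\eta-(1-y)c$. It follows that $\nu$ differs from
\[
\vphi'(y)\eta-(0,2\kappa y)c=\vphi'(y)q-2c\,\vphi(y)
\]
by $O(1/\lambda)$ in $L^1$, and by $o(1)$ away from the initial time and $t_0,t_1$. By homogeneity, $\nabla\alpha(\vphi)\cdot\vphi=0$. Away from $t_0,t_1$ the functions $q,c,\omega$ are uniformly Lipschitz, and every subsequential limit satisfies
\begin{equation}\label{eq:arcs}
\dot q=-q+p(1-y)c,\qquad \dot c=-pc,\qquad \dot\omega=3a'(y)q,\qquad p=\mathbf 1_{\{w>0\}}.
\end{equation}

Near $t_i$ we have $\dot\omega=2G\omega+O(1)$ and $\ddot w=2G\dot w+O(1)$. Hence $\tau=-\omega/\dot w$ has bounded derivative, and $G\omega=-\tau\dot p$. In the limit, $\tau$ is continuous across the switch, while $q$ and $c$ have jumps
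\begin{equation}\label{eq:jumps}
[q]=-\bigl(1-s(1-y_i)\bigr)[p]\,\tau,\qquad [c]=-s[p]\,\tau .
\end{equation}
These rules determine the limit uniquely, and they do not involve the initial value of $\nu$. This proves convergence and accounts for two zero eigenvalues.

To find the others, describe the state just after $t_0$ by $(f,g,\tau)$, where
\[
q=(1-y_0)\bigl(f-(1-s)\tau\bigr),\qquad c=g,\qquad \omega=-(1+b_0)\tau .
\]
On the arc $w>0$, the solution of \eqref{eq:arcs} has
\[
c=g\,\frac{1-y}{1-y_0},\qquad q=(1-y)\Bigl(f-(1-s)\tau+g\,\frac{y-y_0}{1-y_0}\Bigr).
\]
Set
\[
D=-K_1(f+s\tau+\ell g),\qquad h=f+(1-\rho)g+(1-s)D .
\]
Integrating $\dot\omega$ and using $\dot w(t_1^-)=1-b_1$, we find that $\tau$ takes the value $\tau_1=\tau+D$ at $t_1$. By \eqref{eq:arcs} and \eqref{eq:jumps}, on the arc $w<0$ we have
\[
c=\rho g+s\tau_1,\qquad q=y\,(\tau_1+\beta u_1h).
\]
Along this arc $\omega$ starts at $(1+b_1)\tau_1$ and changes by $-(b_0+b_1)(\tau_1+\beta u_1h)$. At its end $\dot w=b_0-1$. Applying \eqref{eq:jumps} once more gives the return map
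\[
(f,g,\tau)\longmapsto(-nh,\ \rho g-sLh,\ \tau+D+Lh),
\]
whose characteristic polynomial is $\chi$. The variational equation of \eqref{eq:radial} is the case $s=0$ restricted to $c=0$. There $g=0$ and $f\mapsto(K_1-1)nf$, which gives the stated eigenvalues.
\end{proof}

\begin{lemma}\label{lem:jury}
For $0<s\le0.55$, all roots of $\chi$ lie in the open unit disc.
\end{lemma}

\begin{proof}
Write $\chi=\mu^3+\chi_2\mu^2+\chi_1\mu+\chi_0$. By the Schur--Cohn--Jury test \cite{J}, it suffices to show that $\chi(1)>0$, $\chi(-1)<0$ and $|\chi_1-\chi_0\chi_2|<1-\chi_0^2$. First, $\chi(1)=K_1s(1-\rho)(1+n+L)>0$. Next, \eqref{eq:bounds} gives $s(1-s)K_1L\le0.512$ and
\begin{align*}
-\chi(-1)={}&(2-K_1s)\bigl[(1-n)(1+\rho)-(1-\rho)sL\bigr]\\
&+2(1-s)K_1n(1+\rho)-s(1-s)K_1L(1+\rho-2\ell)\\
\ge{}&0.2675\cdot0.737+0.084-0.512\cdot0.48>0 .
\end{align*}
Finally, let $\Delta=n-\rho+(1-\rho)sL$, so that $|\Delta|\le0.26$. Then
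\begin{align*}
\chi_0&=-(K_1-1)n\rho,\\
\chi_1&=(K_1s-1)\Delta-n\rho+(1-s)K_1n(1+\rho)+s(1-s)K_1L(\ell-\rho),\\
\chi_2&=K_1s-1+\Delta-(1-s)K_1n+s(1-s)K_1L(1-\ell).
\end{align*}
Since $|K_1s-1|\le1$, we get $|\chi_0|\le0.03$, $|\chi_1|\le0.26+0.24+0.39=0.89$ and $|\chi_2|\le1+0.26+0.33<1.6$. The last condition follows.
\end{proof}

\section{The Quadratic Form in the High-Gain Limit}

We first find the phase response at the two switches. Norms $\|\cdot\|_1$ are taken over one period.

\begin{lemma}\label{lem:adjoint}
Put $\psi=\lambda Z_v$ and $X=(y,p,v,Z_y,Z_w,\psi)$. Then
\[
|X|\le C,\qquad \|\dot X\|_1\le C,\qquad |\dot X|\le C(\lambda+G).
\]
Moreover $Z_y(t_0)\to A_0$ and $Z_y(t_1)\to-A_1$, where $A_0>A_1>0$.
\end{lemma}

\begin{proof}
At the base point of Lemma \ref{lem:monodromy}, the matrix $\dot\gamma\,\mathbf Z^T$ is the spectral projection for the multiplier $1$. It converges because that eigenvalue is simple in the limit. Since $|\dot y|$ is bounded below there, $\mathbf Z$ is bounded at the base point. The bound on transition matrices then bounds $\mathbf Z$ everywhere. The adjoint equations are
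\[
\dot Z_y=Z_y-\vphi'(y)\cdot\psi,\qquad \dot Z_w=-G(Z_y+2Z_w),\qquad \dot\psi=\lambda\bigl(\psi-3Z_w\nabla\alpha(v)\bigr).
\]
Thus $Z_w$ has bounded variation. The periodic function $\psi$ is a convolution of $3Z_w\nabla\alpha(v)$ with a probability density, so it too is bounded and has bounded variation. The estimates on $X$ follow.

Pass to a subsequence along which $Z_y$ converges uniformly and $Z_w$ converges to a constant on each open arc, and define $A_0,A_1$ as in the statement. Since $Z_v\cdot\dot v=O(1/\lambda)$, the normalization becomes $Z_y\dot y+Z_w\dot w=1$. Evaluate this at both ends of each arc and eliminate $Z_w$:
\begin{align*}
(1-y_0)A_0-(K_1-1)(1-y_1)A_1&=K_1,\\
y_1A_1-(K_0-1)y_0A_0&=K_0 .
\end{align*}
The determinant is $D_*=y_1(1-y_0)(1-(K_1-1)n)>0$, so the limits do not depend on the subsequence. With $K_*=(K_0-1)(K_1-1)-1>0$ we find
\[
D_*A_0=K_1+(1-y_1)K_*,\qquad D_*A_1=K_0+y_0K_* .
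\]
Now $K_1>K_0$, and $1-y_1>y_0$ because $\beta u_1>u_0/\beta$. Hence $A_0>A_1>0$.
\end{proof}

For $b>1$, define the switching profile $P_b=(1+m)/2$ by
\begin{equation}\label{eq:profile}
m'=(1-m^2)(m+b),\qquad m(0)=0,
\end{equation}
and put
\[
q_b(z_2,\dots,z_{N-1})=\sum_{i,j=2}^{N-1}i\,z_iz_j\int_\R P_b^{(i-1)}P_b^{(j-1)}\,dt .
\]

\begin{lemma}\label{lem:Qlimit}
For $0<s\le0.55$, the form $Q_s\bigl((\sigma^{3/2-j}z_j)_j\bigr)$ converges to $-A_0q_{b_0}(z)+A_1q_{b_1}(z)$.
\end{lemma}

\begin{proof}
We have $\dot p=2\sigma p(1-p)(2p-1+3\alpha(v))$, and eventually $\lambda\le\sigma$. Hence $X$ solves an autonomous equation $\dot X=\sigma\mathcal F(X)$, where $\mathcal F$ is bounded in every $C^r$ near the range of $X$. Both $\dot y=p-y$ and $Z=(1-p)Z_y-2\kappa y\psi_2$ are fixed smooth functions of $X$. Repeated differentiation gives
\begin{equation}\label{eq:derivs}
|y^{(j)}|+|Z^{(j-1)}|\le C\sigma^{j-2}|\dot X|,\qquad 2\le j\le N-1 .
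\end{equation}

For $F=y^{(j)}$, the inhomogeneous term in \eqref{eq:mode} therefore has $L^1$ norm $O(\lambda\sigma^{j-2})$. By Lemmas \ref{lem:monodromy} and \ref{lem:jury}, the transition matrices are bounded, and so is the inverse of the identity minus the monodromy matrix. Thus $\sup|c_j^s|\le C\lambda\sigma^{j-2}$, and
\[
\sigma^{3-i-j}\int_0^TZ^{(i-1)}c_j^s\,dt=O(\lambda/\sigma)\to0 .
\]

It remains to treat $\sigma^{3-i-j}\int_0^TZ^{(i-1)}y^{(j)}dt$. By \eqref{eq:G}, \eqref{eq:derivs} and Lemma \ref{lem:adjoint}, the times farther than $R/\sigma$ from both switches contribute $O(\lambda/\sigma+e^{-R/C})$. Near a switch, rescale time by $\sigma$. The field $\mathcal F$ converges in every $C^r$ to one for which $y,v,Z_y,\psi$ are constant. So, on $[-R,R]$ and with all derivatives, $p$ converges to $P_{b_0}$ at $t_0$ and to $1-P_{b_1}$ at $t_1$, while the derivatives of $y,v,Z_y,\psi$ tend to zero. The two switches therefore contribute
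\[
-A_0\int_{-R}^RP_{b_0}^{(i-1)}P_{b_0}^{(j-1)}dt+A_1\int_{-R}^RP_{b_1}^{(i-1)}P_{b_1}^{(j-1)}dt+o(1).
\]
Letting $R\to\infty$ completes the proof.
\end{proof}

\subsection{Positivity and Monotonicity of $q_b$}

We must compare $q_{b_0}$ and $q_{b_1}$ in every dimension. This is possible because the power spectrum of the switching profile has a closed form.

\begin{lemma}\label{lem:positive}
For $b>1$ the form $q_b$ is positive definite, and $q_b(z)$ increases with $b$ for every $z\ne0$.
\end{lemma}

\begin{proof}
Along \eqref{eq:profile}, the variable $x=\frac{(b+1)(1+m)}{2(m+b)}$ increases from $0$ to $1$, and
\[
(\log x)'=(b-1)(1-m),\qquad (\log(1-x))'=-(b+1)(1+m).
\]
After a translation of time, which does not affect $q_b$, we therefore have
\[
t=\frac{\log x}{2(b-1)}-\frac{\log(1-x)}{2(b+1)},\qquad (1-P_b)\,dt=\frac{dx}{2(b-1)x}.
\]
For small $\zeta>0$ put $\zeta_\pm=\zeta/(2(b\pm1))$. Integration by parts and Euler's beta integral give
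\[
\int_\R e^{\zeta t}P_b'\,dt=\zeta_-\int_0^1x^{\zeta_--1}(1-x)^{-\zeta_+}dx
=\frac{\Gamma(1+\zeta_-)\Gamma(1-\zeta_+)}{\Gamma(1+\zeta_--\zeta_+)},
\]
where $\Gamma$ here denotes the gamma function. Continue analytically to $\zeta=\mathrm i\xi$ and use $|\Gamma(1+\mathrm ix)|^2=\pi x/\sinh\pi x$. The squared modulus $\Phi_b(\xi)$ of the Fourier transform of $P_b'$ is then
\[
\Phi_b(\xi)=\frac{\pi\xi}4\Bigl(\coth\frac{\pi\xi}{2(b+1)}-\coth\frac{\pi\xi}{2(b-1)}\Bigr)
=\frac12\int_{b-1}^{b+1}f\Bigl(\frac{\pi\xi}{2h}\Bigr)dh,
\]
where $f(x)=x^2/\sinh^2x$.

Let $Y(\xi)=\sum_jz_j(\mathrm i\xi)^{j-2}$, so that $\sum_jjz_j(\mathrm i\xi)^{j-2}=2Y+\xi Y'$. By Plancherel's theorem and integration by parts,
\[
q_b(z)=\frac1{2\pi}\int_\R\Phi_b\Bigl(2|Y|^2+\frac\xi2\bigl(|Y|^2\bigr)'\Bigr)d\xi
=\frac1{4\pi}\int_\R(3\Phi_b-\xi\Phi_b')\,|Y|^2\,d\xi .
\]
The weight in the last integral is
\[
3\Phi_b-\xi\Phi_b'=\frac12\int_{b-1}^{b+1}g\Bigl(\frac{\pi\xi}{2h}\Bigr)dh,\qquad
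g(x)=3f-xf'=\frac{x^2}{\sinh^2x}+\frac{2x^3\cosh x}{\sinh^3x}.
\]
The function $g$ is even and positive, so $q_b$ is positive definite. The first term of $g$ decreases for $x>0$. The second has logarithmic derivative $3/x+\tanh x-3\coth x$, which is negative because, with $t=2x$,
\[
t(2+\cosh t)-3\sinh t=\sum_{j\ge2}\frac{(2j-2)\,t^{2j+1}}{(2j+1)!}>0 .
\]
So for $\xi\ne0$ the integrand $g(\pi\xi/2h)$ increases with $h$. The weight therefore increases with $b$, and so does $q_b(z)$.
\end{proof}

\end{appendices}
\end{document}
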